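# A Short Regret Analysis for Budgeted Bandits with Asymmetric Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit $\omega$-UCB, the policy of Heyden, Arzamasov, Fouché and Böhm for Budgeted Multi-Armed Bandits. Their main theorem states that the regret for budget $B$ and exploration parameter $\rho$ is $\mathcal O(\log B)$ if $\rho\ge1$ and $\mathcal O(B^{1-\rho})$ if $\rho<1$. This statement is false: for every $\rho$, there are two-armed instances whose regret exponent is arbitrarily close to $1$. We give a short, elementary proof of a corrected theorem, in which $\rho$ is replaced by $\kappa\rho$ for an explicit $\kappa>0$ that depends only on the best arm. The normal approximation used in the original proof corresponds to $\kappa=1$. After adding one Bernstein term to the confidence interval, the same proof yields the original rates for all instances and all $\rho>0$.

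## 1 Introduction

In a Budgeted Multi-Armed Bandit (MAB), every play of an arm earns a random reward and consumes a random part of a budget $B$. The best arm is the one with the largest ratio of expected reward to expected cost. The player has to identify it while already spending the budget.

The policy $\omega$-UCB of Heyden et al. [1] divides an upper confidence bound (UCB) for each arm's reward by a lower confidence bound for its cost. Both come from a version of Wilson's score interval [2] with $z=\sqrt{2\rho\log t}$ standard deviations at time $t$. The main result, Theorem 6 of [1], claims that on every instance

$$
\text{Regret}\in\mathcal O(B^{1-\rho})\ \text{ for }0<\rho<1,\qquad \text{Regret}\in\mathcal O(\log B)\ \text{ for }\rho\ge1. \tag{1}
$$

The following example shows that (1) cannot be proved in this generality.

**Example 1 (A cheap arm that is occasionally expensive).** Two arms always pay reward $1/2$. Arm 1 costs $1$ with probability $0.01$ and is free otherwise. Arm 2 always costs $0.02$. By Theorem 1 below, the regret of $\omega$-UCB grows at least like $B^{0.61}$ for $\rho=1$, and at least like $B^{0.9}$ for $\rho=1/4$.

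The argument in [1] has three issues:

- **(i1) Normal approximation.** It treats the central limit theorem as exact. However, after $n$ plays with $n$ of order $\log t$, a deviation by $z$ standard deviations is a large deviation. This is what Example 1 exploits.
- **(i2) Random sample size.** It applies an interval for a fixed number of samples to a number of samples chosen by the policy.
- **(i3) Interval width.** It evaluates the width at the true mean, although the interval is defined through the variance at its endpoint.

**Contributions.** (1) We disprove the claimed rates for every $\rho>0$. (2) We prove them with $\kappa\rho$ in place of $\rho$, for the unchanged policy and all instances. The proof consists of one counting inequality, standard tail bounds and geometric series. It needs no expansion of the error function, no peeling, no maximal inequality and no external regret lemma. (3) The same proof gives the rates exactly as claimed, both under the coverage premise of [1] and, unconditionally, for a slightly wider interval. (4) We show that our coverage condition on the costs cannot be weakened.

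## 2 Problem definition

We use the setting of [1]. Each of $K$ independent arms produces iid reward-cost pairs in $[0,1]^2$, with means $\mu_k^r\in[0,1)$ and $\mu_k^c\in(0,1]$. Reward and cost within a pair may be dependent. We draw all pairs in advance and write $\bar r_{k,n}$ and $\bar c_{k,n}$ for the averages over the first $n$ pairs of arm $k$. Arm 1 maximizes $\mu_k^r/\mu_k^c$.

Let $n_k(t)$ count the plays of arm $k$ up to time $t$, and let $T_B$ be the first time at which the total cost reaches $B$. Thus $T_B\ge B$. For the analysis, the policy keeps running after $T_B$. The regret is

$$
\text{Regret}=\sum_{k=1}^K\mu_k^c\,\Delta_k\,\mathbb E[n_k(T_B)],\qquad \Delta_k=\frac{\mu_1^r}{\mu_1^c}-\frac{\mu_k^r}{\mu_k^c}.
$$

By optional stopping, the expected total reward of any policy is $(\mu_1^r/\mu_1^c)\,\mathbb E[\text{total cost}]-\text{Regret}$. The total cost lies in $[B,B+1]$. Measuring regret against the best possible policy therefore changes it by at most $\mu_1^r/\mu_1^c$.

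## 3 Related work

We restrict this section to work that bears on the proofs; see [3] for general background.

Heyden et al. [1] bound the number of suboptimal plays through a normal approximation, a series expansion of the error function and a four-step lemma. They then pass to the budget with Lemma 4 of Xia et al. [4]. We keep their proportional gap $\delta_k$ and the horizon $\tau_B$ of [4]. We are not aware of another analysis of $\omega$-UCB or of an earlier counterexample to (1).

Other policies are known to have logarithmic regret. Cayci et al. [5] use Bernstein-type bounds with an exploration parameter above $2$. Xu and Xu [6] develop a budget-based analysis for their own policies, with costs independent of rewards. Neither result concerns $\omega$-UCB.

Several of our tools come from classical MABs. Splitting the plays at a threshold slightly below the optimal value is standard [3, Chapters 8 and 10]. The additional term in our wider interval is the usual Bernstein correction, as in UCB-V of Audibert et al. [7]. Lower bounds in which an unlucky start excludes the best arm appear in [7] and in Salomon et al. [8]. The latter also use peeling to obtain polynomial upper bounds for a UCB policy that explores too little, with an arbitrarily small loss in the exponent. Fan and Glynn [9] show that misspecified UCB policies can have almost linear regret. Our lower bounds apply this known mechanism to Wilson's interval. The step that adapts the standard upper-bound argument to this interval is the scaling inequality (7).

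## 4 Our analysis

We first describe the policy and the coverage of its intervals, and then bound the regret.

### 4.1 $\omega$-UCB

It is easier to work with the inequality that defines the interval than with its roots. For $\eta\in[0,1]$, $h\ge0$, $s\ge0$ and $x\in[0,1]$, let

$$
w(u,s)=\sqrt{2\eta u(1-u)s}+hs,\qquad [\omega_-(x,s),\,\omega_+(x,s)]=\{u\in[0,1]:|x-u|\le w(u,s)\}.
$$

Since $w$ is concave in $u$, this set is an interval containing $x$. Hence, for $u\in[0,1]$,

$$
\omega_+(x,s)<u\iff x<u-w(u,s),\qquad \omega_-(x,s)>u\iff x>u+w(u,s). \tag{2}
$$

By symmetry, $1-\omega_-(x,s)=\omega_+(1-x,s)$. As a function of $s$, the width $w$ is nondecreasing and subadditive, and it tends to $0$ as $s\to0$.

Each reward and each cost has its own fixed parameter $\eta_k^r$ or $\eta_k^c$, which we suppress in $w$ and $\omega_\pm$. We require that a variable with mean $\mu$ and parameter $\eta$ has variance at most $\eta\mu(1-\mu)$. This covers both the default $\eta=1$ and the exact variance ratio used in [1].

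The policy plays every arm once. At each later time $t$, it chooses an arm $k$ that maximizes $\Omega_{k,n_k(t-1)}(t)$, where

$$
\Omega_{k,n}(t)=\frac{\omega_+(\bar r_{k,n},s)}{\omega_-(\bar c_{k,n},s)},\qquad s=\frac{\rho\log t}{n}.
$$

A zero denominator gives the index $\infty$, and ties are broken arbitrarily. Note that $\Omega_{k,n}(t)$ is nondecreasing in $t$.

For $h=0$, the endpoints solve $n(x-u)^2=z^2\eta u(1-u)$ with $z^2=2ns=2\rho\log t$. So **$h=0$ is exactly $\omega$-UCB**. We call the case $h=1/3$ the *corrected policy*.

**Theorem 1 (Polynomial regret).** *Let $h=0$, $\rho>0$ and $0<p<1/4$. Consider two arms with constant reward $1/2$, where arm 1 has Bernoulli$(p)$ costs and arm 2 has constant cost $2p$. Put $L=8\rho p/(1-4p)$ and $\gamma=L\log(1/p)$. For $B\ge2$,*

$$
\text{Regret}\ge\frac p2\,B^{-\gamma}\,(B-L\log B-2).
$$

*Since $\gamma\to0$ as $p\to0$, claim (1) fails for every $\rho>0$.*

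*Proof.* Let $n=\lfloor L\log B\rfloor+1$. With probability $p^n\ge pB^{-\gamma}$, the first $n$ costs of arm 1 all equal $1$. Bernoulli costs force $\eta_1^c=1$, so $\omega_-(1,s)=1/(1+2s)$. On this event, for all $t\le B$,

$$
\Omega_{1,n}(t)\le1+\frac{2\rho\log B}{n}<1+\frac{2\rho}{L}=\frac1{4p}.
$$

The index of arm 2 is never below its empirical ratio $1/(4p)$. Hence arm 1 receives at most $n$ of the first $\lfloor B\rfloor$ plays, and $n_2(T_B)\ge B-L\log B-2$. Finally, $\mu_2^c\Delta_2=1/2$. ∎

The correct rates depend on how often the intervals of the best arm miss its means. We call $\kappa>0$ a *coverage exponent* if, for all fixed $n\ge1$ and $s>0$,

$$
\Pr[\omega_+(\bar r_{1,n},s)<\mu_1^r]\le e^{-\kappa ns},\qquad \Pr[\omega_-(\bar c_{1,n},s)>\mu_1^c]\le e^{-\kappa ns}. \tag{3}
$$

Theorem 1 of [1] asserts that these probabilities are at most the two-sided normal tail $2\Phi(-z)\le e^{-z^2/2}=e^{-ns}$. That would give $\kappa=1$. The next theorem gives values that hold without any approximation.

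**Theorem 2 (Coverage exponents).** *On every instance, the following are coverage exponents:*

*(a) for $h=0$,*

$$
\kappa_0=\min\left\{1,\ \frac{\eta_1^r(1-\mu_1^r)}{\mu_1^r},\ \frac{\eta_1^c\,\mu_1^c}{1-\mu_1^c}\right\}>0,
$$

*where a fraction is omitted if the corresponding variable is constant;*

*(b) for $h=1/3$, $\kappa=1$.*

*Proof.* The proof is in Appendix A.1. ∎

### 4.2 Regret analysis

In Theorems 3–5, $h\ge0$ and $\rho>0$ are arbitrary, and $\kappa$ is any coverage exponent.

**Theorem 3 (Number of suboptimal plays).** *If $\Delta_k>0$, there are constants $C_k$ and $D_k$, independent of $\rho$ and $\tau$, such that for all integers $\tau\ge1$,*

$$
\mathbb E[n_k(\tau)]\le D_k\,\rho\log\tau+C_k\sum_{t=1}^{\tau}t^{-\kappa\rho}.
$$

*For $h=0$, one can take*

$$
D_k=\frac8{\delta_k^2}\max\left\{\eta_k^r\Big(\frac{\mu_k^r}{1-\mu_k^r}+\delta_k\Big),\ \eta_k^c\Big(\frac{1-\mu_k^c}{\mu_k^c}+\delta_k\Big)\right\},\qquad \delta_k=\frac{\Delta_k}{\Delta_k+1/\mu_k^c}. \tag{4}
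$$

*Proof.* The proof is in Appendix A.2. ∎

The term $D_k\rho\log\tau$ is the quantity $n_k^*(\tau)$ from Theorem 4 of [1], apart from the two summands $\delta_k$. These repair issue (i3), and Appendix A.4 shows that the bound is false without them. Our factor $C_k$ depends on the instance, whereas [1] states its remainder with absolute constants.

**Theorem 4 (Regret for a finite budget).** *Let $B\ge1$, $\mu_{\min}=\min_k\mu_k^c$ and $\tau_B=\lfloor2B/\mu_{\min}\rfloor$. Then*

$$
\text{Regret}\le\sum_{k:\Delta_k>0}\mu_k^c\Delta_k\left(D_k\,\rho\log\tau_B+C_k\sum_{t=1}^{\tau_B}t^{-\kappa\rho}+\frac{3e^{-B/4}}{\mu_{\min}}\right).
$$

*Proof.* Let $\beta=1-1/e$, so that $e^{-c}\le1-\beta c$ on $[0,1]$. Given the past, the cost $c_t$ paid at time $t$ has mean at least $\mu_{\min}$. Markov's inequality gives

$$
\Pr[T_B>t]\le e^B\,\mathbb E\big[e^{-(c_1+\dots+c_t)}\big]\le e^B(1-\beta\mu_{\min})^t.
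$$

Summing over $t\ge\tau_B$ and using $\mu_{\min}\tau_B\ge2B-1$, we get

$$
\mathbb E[(T_B-\tau_B)^+]\le\frac{e^{B-\beta(2B-1)}}{\beta\mu_{\min}}\le\frac{3e^{-B/4}}{\mu_{\min}}.
$$

The claim follows from $n_k(T_B)\le n_k(\tau_B)+(T_B-\tau_B)^+$ and Theorem 3. ∎

This yields the corrected main theorem.

**Theorem 5 (Asymptotic regret).** *We have*

$$
\text{Regret}\in\mathcal O(B^{1-\kappa\rho})\ \text{ for }0<\kappa\rho<1,\qquad \text{Regret}\in\mathcal O(\log B)\ \text{ for }\kappa\rho\ge1.
$$

*For $\omega$-UCB, this holds on every instance with $\kappa=\kappa_0$. Moreover, (1) holds as stated, for all $\rho>0$, in each of the following cases:*

- *(a) for the corrected policy, on every instance;*
- *(b) for $\omega$-UCB, whenever the coverage asserted in Theorem 1 of [1] is valid for the reward and cost of arm 1;*
- *(c) for $\omega$-UCB with $\eta=1$, whenever $\mu_1^r\le1/2\le\mu_1^c$.*

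*Proof.* The sum $\sum_{t\le\tau_B}t^{-\kappa\rho}$ in Theorem 4 is $\mathcal O(B^{1-\kappa\rho})$ if $\kappa\rho<1$ and $\mathcal O(\log B)$ otherwise. In cases (a)–(c) we may take $\kappa=1$, by Theorem 2 and the remark before it. ∎

The cost inequality in (3) is also necessary, in the following sense.

**Theorem 6 (Necessity of coverage).** *Let $h=0$. Fix a cost distribution, its parameter $\eta_1^c$, and a number $\kappa>0$ for which the second inequality in (3) fails for some $n$ and $s$. Then there are $\kappa'<\kappa$ and a two-armed instance whose best arm has this cost distribution, with the following property. For every $\rho>0$, the regret is at least a positive multiple of $B^{1-\kappa'\rho}$ for all large $B$.*

*Proof.* The proof is in Appendix A.3. ∎

For such a $\kappa$, the rates of Theorem 5 thus fail for every $\rho\le1/\kappa$. We do not claim that $\kappa_0$ is the best exponent on each individual instance.

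## 5 Conclusions

No fixed $\rho$ gives $\omega$-UCB logarithmic regret on all instances, but $\rho\ge1/\kappa_0$ suffices on any given instance. Adding $\rho\log t/(3n)$ to the width $w$ restores the rates (1) in full, including the boundary case $\rho=1$. The price is that an arm has infinite index while its average cost is at most this additional term. One short argument proves both upper bounds. Like the analysis in [1], it assumes fixed values of $\eta$ and does not cover the variant $\omega^*$-UCB, which estimates them from data.

## A Proofs and derivations

We use two textbook inequalities for the average $\bar Y_n$ of $n$ iid copies of a centered variable $Y$.

- **Hoeffding [10].** If $Y$ lies in an interval of length $1$, then $\Pr[\bar Y_n\ge\varepsilon]\le e^{-2n\varepsilon^2}$ for $\varepsilon>0$.
- **Bernstein [12, Theorem 2.10].** If $Y\le1$ and $\mathbb E[Y^2]\le v$, then $\Pr[\bar Y_n>\sqrt{2vs}+s/3]\le e^{-ns}$ for $s>0$.

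### A.1 Proof of Theorem 2

Let $X$ be either the reward of arm 1 or one minus its cost. Let $\mu$ be its mean and $\eta$ its parameter, and put $Y=\mu-X$ and $v=\eta\mu(1-\mu)$. By (2), the corresponding event in (3) is $\{\bar Y_n>w(\mu,s)\}$. Part (b) is therefore Bernstein's inequality.

Part (a) is a known one-sided bound [10, 11], whose proof we include. If $X$ is constant, the event has probability zero. Otherwise $v>0$. Let $g=\max\{\mu,\sqrt v\}$, so that $Y\le g$ and $\mathbb E[Y^2]\le g^2$.

For $\xi>0$, let $Q$ be the quadratic that agrees with $e^{\xi y}$ in value at $y=g$, and in value and slope at $y=-g$. The interpolation error $e^{\xi y}-Q(y)$ has the sign of $(y+g)^2(y-g)$, so $e^{\xi y}\le Q(y)$ for $y\le g$. The leading coefficient of $Q$ is positive by convexity. Hence

$$
\mathbb E[e^{\xi Y}]\le\mathbb E[Q(Y)]\le\tfrac12\big(Q(g)+Q(-g)\big)=\cosh(\xi g)\le e^{\xi^2g^2/2}.
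$$

Chernoff's bound gives $\Pr[\bar Y_n>\sqrt{2vs}]\le e^{-nsv/g^2}$, and $v/g^2=\min\{1,\eta(1-\mu)/\mu\}$. ∎

### A.2 Proof of Theorem 3

We compare the indices of arms $1$ and $k$ with one fixed threshold. Let $\varepsilon_r=\delta_k(1-\mu_k^r)/4$ and $\varepsilon_c=\delta_k\mu_k^c/4$. The definition of $\delta_k$ gives $(\mu_k^r+4\varepsilon_r)/(\mu_k^c-4\varepsilon_c)=\mu_1^r/\mu_1^c$. Put

$$
a=\mu_k^r+3\varepsilon_r,\qquad b=\mu_k^c-3\varepsilon_c,\qquad \theta=\frac ab<\frac{\mu_1^r}{\mu_1^c}.
$$

Suppose that arm $k$ is chosen at time $t\le\tau$ after $n\ge1$ earlier plays. Then either the current index of arm 1 is below $\theta$, or $\Omega_{k,n}(\tau)\ge\Omega_{k,n}(t)\ge\theta$. Each $n$ belongs to at most one play of arm $k$. Therefore

$$
\mathbb E[n_k(\tau)]\le1+\sum_{n\ge1}\Pr[\Omega_{k,n}(\tau)\ge\theta]+\sum_{t=1}^{\tau}\sum_{n\ge1}\Pr[\Omega_{1,n}(t)<\theta]. \tag{5}
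$$

All sample sizes in (5) are deterministic, which resolves (i2). We bound both sums over $n$ using $\sum_{n\ge1}e^{-ny}\le1/y$ for $y>0$.

**Sum for arm $k$.** Choose $D_k$ such that $w(a,s)\le2\varepsilon_r$ and $w(b,s)\le2\varepsilon_c$ whenever $D_ks\le1$. This is possible because $w\to0$ as $s\to0$. For $h=0$, the value (4) works, since

$$
a(1-a)\le(1-\mu_k^r)^2\Big(\frac{\mu_k^r}{1-\mu_k^r}+\delta_k\Big),\qquad b(1-b)\le(\mu_k^c)^2\Big(\frac{1-\mu_k^c}{\mu_k^c}+\delta_k\Big).
$$

Let $n>D_k\rho\log\tau$ and $s=\rho\log\tau/n$. If $\Omega_{k,n}(\tau)\ge\theta$, then $\omega_+(\bar r_{k,n},s)\ge a$ or $\omega_-(\bar c_{k,n},s)\le b$. By (2), this implies $\bar r_{k,n}\ge\mu_k^r+\varepsilon_r$ or $\bar c_{k,n}\le\mu_k^c-\varepsilon_c$. Hoeffding's inequality thus bounds the first sum in (5) by

$$
D_k\,\rho\log\tau+\frac1{2\varepsilon_r^2}+\frac1{2\varepsilon_c^2}.
$$

**Sum for arm 1.** Choose $\lambda\in(0,1)$ so close to $1$ that $\lambda^2\mu_1^r/\big(1-\lambda^2(1-\mu_1^c)\big)\ge\theta$, and let $s=\rho\log t/n$. If $\Omega_{1,n}(t)<\theta$, then

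$$
\omega_+(x,s)<\lambda^2\mu\qquad\text{for }(x,\mu)=(\bar r_{1,n},\mu_1^r)\ \text{ or for }(x,\mu)=(1-\bar c_{1,n},1-\mu_1^c). \tag{6}
$$

A case with $\mu=0$ cannot occur. Fix $s_0>0$, independent of $n$, $t$ and $\rho$, such that $w(\mu,s_0)\le(1-\lambda)\mu$ in the remaining cases. Directly from the definition of $w$,

$$
w(\lambda^2\mu,s)\ge\lambda\,w(\mu,s). \tag{7}
$$

By (2) and (7), the event in (6) implies $x<\lambda^2\mu-\lambda w(\mu,s)$. Since $x\ge0$ and $w$ is subadditive in $s$,

$$
x\le\frac x\lambda<\lambda\mu-w(\mu,s)\le\mu-w(\mu,s_0)-w(\mu,s)\le\mu-w(\mu,s+s_0).
$$

That is, $\omega_+(x,s+s_0)<\mu$. By (3), each case of (6) therefore has probability at most $e^{-\kappa n(s+s_0)}=t^{-\kappa\rho}e^{-\kappa ns_0}$. Summing over $n$ gives

$$
\sum_{n\ge1}\Pr[\Omega_{1,n}(t)<\theta]\le\frac{2}{\kappa s_0}\,t^{-\kappa\rho}.
$$

We insert both bounds into (5). As $\sum_{t\le\tau}t^{-\kappa\rho}\ge1$, the theorem follows with

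$$
C_k=1+\frac1{2\varepsilon_r^2}+\frac1{2\varepsilon_c^2}+\frac2{\kappa s_0}.\qquad ∎
$$

### A.3 Proof of Theorem 6

By assumption and continuity of probability, there are $m\ge1$, $s>0$ and $u\in(\mu_1^c,1)$ with

$$
q:=\Pr[\omega_-(\bar c_{1,m},s)>u]>e^{-\kappa ms}.
$$

Define $\kappa'<\kappa$ by $q=e^{-\kappa'ms}$. Give arm 1 a constant reward in $(\mu_1^c/u,1)$. Give arm 2 constant reward $1/2$ and constant cost $u/2$. Then arm 2 is suboptimal, and its index is always at least $1/u$.

For $B\ge2$, let $j=\lceil\rho\log B/(ms)\rceil$ and $n=jm$. Split the first $n$ costs of arm 1 into $j$ blocks of length $m$. By (2), all block averages exceed $u+w(u,s)$ with probability $q^j\ge qB^{-\kappa'\rho}$. In that case $\bar c_{1,n}$ exceeds it too, so $\omega_-(\bar c_{1,n},s)>u$.

For $t\le B$ we have $\rho\log t/n\le s$, and hence $\Omega_{1,n}(t)<1/u$ on this event. Arm 1 then receives at most $n=\mathcal O(\log B)$ of the first $\lfloor B\rfloor$ plays. Thus

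$$
\text{Regret}\ge\mu_2^c\Delta_2\,q\,B^{-\kappa'\rho}\,(\lfloor B\rfloor-n).\qquad ∎
$$

### A.4 The additional summands in Eq. (4)

Take $h=0$, $\eta=1$, $\rho>1$ and two arms with constant reward-cost pairs $(1/2,1)$ and $(0,1)$. Here $\kappa=1$ is a coverage exponent. Without the summands $\delta_k$, Eq. (4) would give $D_2=0$, so $\mathbb E[n_2(\tau)]$ would be bounded.

However, $\Omega_{2,n}(t)=2\rho\log t/n$ and $\Omega_{1,n}(t)\le1+2\rho\log t/n$. If arm 2 were played only finitely often, its index would diverge while the index of arm 1 stayed bounded. This contradicts the selection rule, so $n_2(\tau)\to\infty$.
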